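# Besov function classes of residual networks with additive fractional Brownian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors and at every depth, which functions are mean outputs of a residual network with additive fractional Brownian noise in every neuron. The layers are arbitrary Borel maps whose supremum norms obey an $L^q$ budget over the depth. The budget is at least the noise amplitude, and the readout is bounded. Let $H$ be the Hurst exponent and $s=(1-1/q)/H$. If $s>1$, the represented functions lie between two balls of the Besov space $B^s_{\infty,q}$, with the scales below one noise step removed. The outer radius depends on neither the width nor the input dimension. This gives a robustness bound and sharp learning rates with no restriction on the inner weights. If $s<1$, every Borel function of sufficiently small supremum norm is represented, uniformly in the depth. The same holds without any drift, for every $H\ne1/2$ and every depth of at least two, if the diffusion matrix may depend measurably on the state, however close it stays to the identity. The critical case $s=1$ is not treated.

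## 1. Introduction

A residual network is a time-stepping scheme in which depth is time (Chen et al., 2018). Noise injected at each step turns it into a stochastic difference equation, which can be trained by optimal control (Archibald et al., 2024). Hayashi and Nakagawa (2022) used fractional Brownian motion (fBm) as the noise in a generative model. Han and Xu (2026) introduced fractional stochastic neural networks (FSNNs) for supervised learning, and proved convergence of samplewise training at fixed depth under strong convexity. In their experiments the Hurst exponent $H$ affects robustness, and its best value changes with the data and with the spectrum of the perturbation. This raises a basic question: which functions can such a network represent, and how does the answer depend on $H$?

For Brownian neural differential equations, Veeravalli and Raginsky (2022, 2023) studied the realised functions through minimum energy control, Feynman–Kac formulas and Lie theory. Wang et al. (2019) used parabolic smoothing to explain the robustness of noisy residual networks. Fathollah Pour and Ashtiani (2022) showed that additive noise controls the capacity of a composition when each layer has bounded capacity. Marzouk et al. (2024) obtained statistical rates for deterministic flows with smooth vector fields.

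The closest analytic results concern regularisation by fractional noise (Nualart & Ouknine, 2002; Catellier & Gubinelli, 2016). Baños et al. (2020) proved higher differentiability of the flow for small $H$. Galeati and Gerencsér (2025) developed a strong solution theory under a scaling condition, with counterexamples beyond it. Anzeletti et al. (2025) proved Besov regularity of the density in the terminal variable. For drifts that are only bounded, the last two works require $H<1/2$. Weak solutions and their approximation beyond this range are studied by Butkovsky and Mytnik (2024) and in arXiv:2612.16249. These works do not identify the set of mean outputs as functions of the initial point.

Three difficulties arise in identifying this set. For $H\ne1/2$ there is no backward Kolmogorov equation on the state space. Discontinuous layers cannot be differentiated, and for $H>1/2$ the cost of removing them by Girsanov's theorem grows with the depth. Finally, a converse must reproduce a target exactly, although the noise acts on every neuron and later noise is correlated with earlier noise.

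Our contribution concerns representation and learning. We consider depth $N$, input dimension $d$ and nondegenerate additive noise of amplitude $\sigma$. The supremum norms of the layers have $L^q$ mean at most $R\ge\sigma$, and the readout is bounded by one. If $s=(1-1/q)/H>1$, the class $\mathcal G$ of mean outputs satisfies
$$
\{g:\|g\|_{\varepsilon,\ell}\le c\}\subset\mathcal G\subset\{g:\|g\|_{\varepsilon,\ell}\le C\}.
$$
Here $\|\cdot\|_{\varepsilon,\ell}$ is the $B^s_{\infty,q}$ norm at the length scale $\ell=\sigma(\sigma/R)^{1/(s-1)}$, with the scales below $\varepsilon=\sigma N^{-H}$ removed. The constant $C$ depends only on $(H,q)$, and $c$ depends also on $d$. Thus uniformly bounded layers give smoothness exactly $1/H$, for every $H\in(0,1)$. For Brownian motion in continuous time, the outer inclusion is a form of parabolic regularity. We prove it for fBm by expanding the output over sets of active layers and bounding each term by a complex shift of the noise.

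For learning, we deduce a total variation robustness bound and matching upper and lower statistical rates. We also show that the condition on $s$ and the additivity of the noise cannot be dropped. In particular, a quadratic budget gives smoothness $1/(2H)$ for $H<1/2$ and no regularity at all for $H>1/2$.

Section 2 collects two preliminary estimates, and Section 3 defines the network. Section 4 derives the expansion. Section 5 proves the main theorem and its corollaries. Section 6 gives the two cases in which regularisation fails, and Section 7 concludes.

Throughout, $H\in(0,1)$, $q\in(1,\infty]$ and
$$
\theta=1-1/q,\qquad s=\theta/H,\qquad m=\lfloor s\rfloor+1 .
$$
Constants $C,c>0$ depend only on $(H,q)$, and $C_d,c_d$ may also depend on $d$. We write $\|\cdot\|_q$ for the unweighted sequence norm. For a function, $\|\cdot\|_\infty$ is the supremum of its Euclidean norm over all points. We set $\operatorname{sgn}0=0$.

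## 2. Preliminaries

We first bound the cost of shifting the noise on blocks of layers. We then show how smoothness is recovered from a sum of contributions indexed by layers.

### 2.1. Fractional Gaussian Noise

Let $B^H$ be an $\mathbb R^D$-valued fBm with independent standard coordinates, and let $\xi_n=B^H_{n+1}-B^H_n$. Each coordinate of $(\xi_n)$ is a stationary mixing sequence. Its spectral density is proportional to
$$
(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2H},
$$
and hence is at least $c|\lambda|^{1-2H}$ on $[-\pi,\pi]$ (Beran, 1994). We also use self-similarity and the following standard fact. Almost surely $B^H_t=o(t^\gamma)$ as $t\to\infty$ if $\gamma>H$, and as $t\to0$ if $\gamma<H$.

Let $\Sigma$ be the covariance matrix of one coordinate of $(\xi_0,\dots,\xi_{N-1})$. On $(\mathbb R^D)^N$ define
$$
\langle u,u'\rangle_*=\sum_{n,n'}(\Sigma^{-1})_{nn'}\langle u_n,u'_{n'}\rangle,\qquad |u|_*^2=\langle u,u\rangle_* .
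$$
Put $\nu=1/2$ if $H<1/2$ and $\nu=0$ otherwise. In both cases $\nu<1-H$.

**Lemma 2.1 (Cost of a block shift).** *Let $I_1,\dots,I_r$ be disjoint nonempty intervals of $\{0,\dots,N-1\}$, and let $v_i\in\mathbb R^D$ satisfy $|v_i|\le|I_i|^{H-1}$. Then*
$$
\Big|\sum_{i=1}^r\mathbf 1_{I_i}v_i\Big|_*^2\le C\,r^{1+2\nu}.
$$

*Proof.* Extend sequences by zero to $\mathbb Z$. Since $|u|_*^2=\sup_y(2\langle u,y\rangle-\langle y,\Sigma y\rangle)$, the spectral bound and Parseval's identity give
$$
|u|_*^2\le C\mathcal E(u),\qquad \mathcal E(u):=\int_{-\pi}^{\pi}|\hat u(\lambda)|^2|\lambda|^{2H-1}\,d\lambda .
$$
From $|\hat{\mathbf 1}_I(\lambda)|\le\min(|I|,\pi/|\lambda|)$ we obtain
$$
\mathcal E(\mathbf 1_{I_i}v_i)\le C|v_i|^2|I_i|^{2-2H}\le C .
$$
The claim follows from the triangle inequality if $H<1/2$, and from orthogonality if $H=1/2$.

Let $H>1/2$. Splitting the sum at $k=\pi/|\lambda|$ shows that
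$$
\sum_{k\ge1}k^{-2H}|1-e^{ik\lambda}|^2\asymp|\lambda|^{2H-1}\qquad(|\lambda|\le\pi).
$$
Hence $\mathcal E(u)\asymp\sum_{n<n'}|u_n-u_{n'}|^2(n'-n)^{-2H}$. At most two of the intervals meet a given pair $\{n,n'\}$. Therefore $\mathcal E(\sum_i\mathbf 1_{I_i}v_i)\le C\sum_i\mathcal E(\mathbf 1_{I_i}v_i)\le Cr$. ∎

### 2.2. Moduli of Smoothness

For a bounded function $g$ on $\mathbb R^d$, let $\Delta_vg=g(\cdot+v)-g$ and
$$
\omega(g,t)=\sup_{|v|\le t}\|\Delta_v^mg\|_\infty .
$$
Let $[g]_j$ be the supremum of the absolute $j$th derivative of $g$ along lines of unit speed, with $[g]_0=\|g\|_\infty$. Then
$$
\omega(g,t)\le\min\{2^m[g]_0,\ t^m[g]_m\},\qquad \omega(g,at)\le(1+a)^m\omega(g,t). \tag{1}
$$
For $T=2^J$ with $J\ge0$, define
$$
\|g\|_T=\|g\|_\infty+\Big\|\big((T/2^j)^\theta\,\omega(g,2^{jH})\big)_{j\ge0}\Big\|_q .
$$

**Lemma 2.2 (Summation over layers).** *Let $s>1$, and let $\beta_0,\dots,\beta_{T-1}\ge0$ satisfy $\|\beta\|_q\le T^{H-\theta}$. Put*
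$$
\alpha_k=\beta_k(T-k)^{-H}\quad(k<T),\qquad \alpha_T=1. \tag{2}
$$
*Suppose that $g=\sum_{k=0}^Tg_k$, where $[g_k]_0\le\alpha_k$ for all $k$ and $[g_k]_m\le\alpha_kk^{-mH}$ for $k\ge1$. Then $\|g\|_T\le C$. Moreover, $\omega(g-g_0,t)\le C(t/T^H)^s$ for every $t>0$.*

*Proof.* Let $K_{-1}=\{0\}$, $K_J=\{T\}$ and $K_i=\{2^i,\dots,2^{i+1}-1\}$ for $0\le i<J$. Since $s>1$,
$$
\sum_{k\in K_i}(T-k)^{-1/s}\le C2^iT^{-1/s}\qquad(i<J).
$$
Put $\mu_i=T^{\theta-H}\|\beta\mathbf 1_{K_i}\|_q$ for $i<J$ and $\mu_J=1$, so that $\|\mu\|_q\le2$. Hölder's inequality gives
$$
\sum_{k\in K_i}\alpha_k\le C(2^i/T)^\theta\mu_i .
$$
Summing over $i$ gives $\|g\|_\infty\le C$. By (1), for $j\ge0$,
$$
(T/2^j)^\theta\omega(g,2^{jH})\le C\sum_{i=-1}^J\mu_i\min\{2^{(i-j)\theta},\,2^{(j-i)(mH-\theta)}\}.
$$
The kernel is summable because $mH>\theta>0$, so Young's inequality proves the first claim. For $g-g_0$ the term $i=-1$ is absent and the same bound holds for all $j\in\mathbb Z$. This proves the second claim. ∎

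## 3. Fractional Stochastic Neural Network

This section defines the network, its function class and the two scales that describe the class.

### 3.1. Forward Dynamics

Fix a depth $N\ge1$, a step $h=1/N$ and an amplitude $\sigma>0$. An input $x\in\mathbb R^d$ is padded with zeros to any width $D\ge d$ and propagated by
$$
X_0=(x,0),\qquad X_{n+1}=X_n+h\,b_n(X_n)+\sigma h^HS_n\xi_n,\qquad 0\le n<N. \tag{3}
$$
This is the network of Han and Xu (2026) with a vector driver and a state independent diffusion coefficient. Their variance preserving scaling corresponds to $\sigma=\sigma_0h^{1/2-H}$. This choice is permitted, since all our bounds are nonasymptotic.

**Assumption 3.1 (Drift budget).** The maps $b_n:\mathbb R^D\to\mathbb R^D$ are Borel, and
$$
\Big(h\sum_{n<N}\|b_n\|_\infty^q\Big)^{1/q}\le R .
$$
For $q=\infty$ this means $\max_n\|b_n\|_\infty\le R$.

**Assumption 3.2 (Noise floor).** The matrices $S_n$ are deterministic and satisfy $\langle S_nv,v\rangle\ge|v|^2$ for all $v$.

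For example, $b_n$ may be a scalar gain times any subnetwork whose output is normalised to the unit ball. Assumption 3.1 then constrains only the gains. The matrices $S_n$ may be trained.

### 3.2. The Function Class

**Definition 3.3.** The class $\mathcal G$ consists of the functions $g(x)=\mathbb Ef(X_N)$ on $\mathbb R^d$. Here the width is arbitrary, the coefficients satisfy Assumptions 3.1 and 3.2, and the readout $f$ is Borel with $|f|\le1$.

For $s>1$ define
$$
\varepsilon=\sigma h^H,\qquad \ell=\sigma(\sigma/R)^{1/(s-1)},\qquad \delta=\min\{1,(\varepsilon/\ell)^s\},
$$
and, for bounded Borel $g$,
$$
\|g\|_{\varepsilon,\ell}=\|g\|_\infty+\big\|(\ell/t)^s\omega(g,t)\big\|_{L^q([\varepsilon,\infty),\,dt/t)} .
$$
With $0$ in place of $\varepsilon$, this is the usual $B^s_{\infty,q}$ norm of $g(\ell\,\cdot)$. The cutoff admits an arbitrary Borel component of size $\delta$, which is of order $N^{-\theta}$ for fixed $R$ and $\sigma$.

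In the proofs we measure states and inputs in units of $\varepsilon$. After renaming the drifts, (3) becomes
$$
X_{n+1}=X_n+b_n(X_n)+S_n\xi_n,\qquad \beta_n:=\|b_n\|_\infty,\qquad \|\beta\|_q\le\Lambda:=\frac R\sigma N^{H-\theta}. \tag{4}
$$

Suppose that $s>1$ and $R\ge\sigma$, and put $\tau=\Lambda^{-1/(\theta-H)}$. Then $\tau\le N$ and $\tau^H=\ell/\varepsilon$. This is the number of layers that the drift needs in order to compete with the noise. If $\tau\ge1$, let $T=2^J$ satisfy $\tau/2<T\le\tau$. Then
$$
\tfrac12T^{H-\theta}\le\Lambda\le T^{H-\theta},\qquad \delta\asymp T^{-\theta}. \tag{5}
$$
Since $\omega(g,\cdot)$ is nondecreasing, the norm $\|\cdot\|_{\varepsilon,\ell}$ becomes equivalent to $\|\cdot\|_T$ in these units.

## 4. Expansion over the Layers

We expand the output according to which of the first $T$ drifts are switched on. The remaining layers are absorbed into the readout, so that
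$$
f(X_N)=F(X_T,\xi_{\ge T}),\qquad \xi_{\ge T}=(\xi_T,\dots,\xi_{N-1}),
$$
with $F$ Borel and $|F|\le1$.

For $A\subset\{0,\dots,T-1\}$, let $X^A$ solve (4) up to time $T$ with $b_n$ replaced by zero for $n\notin A$. Set
$$
g^A(x)=\mathbb EF(X^A_T,\xi_{\ge T}),\qquad w_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}g^{A'} .
$$
Inclusion–exclusion gives $g=\sum_Aw_A$. This is a discrete analogue of the Duhamel series. A related balance between Gaussian derivative bounds and integrals over simplices is used by Baños et al. (2020).

### 4.1. Estimate of One Term

**Lemma 4.1 (Complex shift estimate).** *Let $1\le T\le N$ be any integer, and let $F$ be any Borel function with $|F|\le1$. Let $A=\{k_1<\dots<k_r\}$ with $r\ge0$, and put $k_{r+1}=T$. Under Assumption 3.2, for $0\le j\le m$,*
$$
[w_A]_j\le C^{r+1}(r!)^\nu\,k_1^{-jH}\prod_{i=1}^r\frac{\beta_{k_i}}{(k_{i+1}-k_i)^H}.
$$
*If $k_1=0$, only the case $j=0$ is asserted, with $k_1^{0}=1$.*

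*Proof.* We may assume that all $\beta_{k_i}>0$, since otherwise $w_A=0$. Fix $x$ and a unit vector $v\in\mathbb R^d$. Consider the integer intervals $I_0=[0,k_1)$ and $I_i=[k_i,k_{i+1})$, omitting the index $0$ if $k_1=0$. The matrices $\bar S_i=\sum_{n\in I_i}S_n$ satisfy $\|\bar S_i^{-1}\|\le1/|I_i|$.

Let $Y_k=(x,0)+\sum_{n<k}S_n\xi_n$ be the path without drift, and define
$$
u_0=\mathbf 1_{I_0}\bar S_0^{-1}(v,0),\qquad u_i=\mathbf 1_{I_i}\bar S_i^{-1}b_{k_i}(Y_{k_i})\quad(1\le i\le r).
$$
For $z\in\mathbb C^{r+1}$ put $u(z)=\sum_iz_iu_i$. Extending $\langle\cdot,\cdot\rangle_*$ bilinearly, set
$$
\mathcal M(z)=\exp\big(\langle u(z),\xi\rangle_*-\tfrac12\langle u(z),u(z)\rangle_*\big),\qquad G(z)=\mathbb E\big[F(Y_T,\xi_{\ge T})\mathcal M(z)\big].
$$
The $u_i$ are bounded, so $G$ is entire.

First let $z$ be real. The map $\xi\mapsto\xi'=\xi-u(z)$ translates each block by a function of the earlier blocks. It is therefore a bijection that preserves Lebesgue measure. Also, $\mathcal M(z)$ is the ratio of the Gaussian densities at $\xi'$ and at $\xi$. Thus $\mathbb E\mathcal M(z)=1$, and under $\mathcal M(z)\,d\mathbb P$ the sequence $\xi'$ has the original law of $\xi$.

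We have $\xi'_{\ge T}=\xi_{\ge T}$ and
$$
Y_{k_1}=(x+z_0v,0)+\sum_{n\in I_0}S_n\xi'_n,\qquad Y_{k_{i+1}}=Y_{k_i}+z_ib_{k_i}(Y_{k_i})+\sum_{n\in I_i}S_n\xi'_n .
$$
So $G(z)$ is the mean output at $x+z_0v$ with the drifts $z_ib_{k_i}$. Consequently
$$
w_A(x+z_0v)=\int_{[0,1]^r}\partial_{z_1}\cdots\partial_{z_r}G(z)\,dz_1\cdots dz_r. \tag{6}
$$

For complex $z$,
$$
|\mathcal M(z)|=\mathcal M(\operatorname{Re}z)\exp\big(\tfrac12|u(\operatorname{Im}z)|_*^2\big).
$$
Put $\varrho=(r+1)^{-\nu}$. Take a polydisc with real centre, radius $\varrho k_1^H$ in $z_0$, and radius $\varrho|I_i|^H/\beta_{k_i}$ in $z_i$. On this polydisc, Lemma 2.1 gives, for every realisation of the noise,
$$
|u(\operatorname{Im}z)|_*^2\le C\varrho^2(r+1)^{1+2\nu}=C(r+1).
$$
Hence $|G|\le e^{C(r+1)}$ there. Cauchy's inequalities and (6) yield
$$
[w_A]_j\le j!\,e^{C(r+1)}(r+1)^{\nu(r+j)}k_1^{-jH}\prod_{i=1}^r\beta_{k_i}|I_i|^{-H}.
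$$
Stirling's formula completes the proof. ∎

### 4.2. Grouping by the First Active Layer

**Theorem 4.2 (Layer decomposition).** *Let $s>1$, $R\ge\sigma$ and $\tau\ge1$. Every $g\in\mathcal G$ has, in the units of (4), a decomposition $g=\sum_{k=0}^Tg_k$ such that*
$$
[g_0]_0\le C\alpha_0,\qquad [g_k]_j\le C\alpha_kk^{-jH}\quad(1\le k\le T,\ 0\le j\le m).
$$
*Here $\alpha_k$ is given by (2) with $\beta_k=\|b_k\|_\infty$.*

*Proof.* Set $g_T=w_\emptyset$ and $g_k=\sum_{\min A=k}w_A$ for $k<T$. The bound for $g_T$ is Lemma 4.1 with $r=0$.

Fix $k<T$ and $r\ge1$. The following sums run over the sets $A$ with $\min A=k$ and $|A|=r$, and $L_i=k_{i+1}-k_i$. Hölder's inequality gives
$$
\sum_A\prod_{i=1}^r\beta_{k_i}L_i^{-H}\le\beta_k\,\frac{\Lambda^{r-1}}{((r-1)!)^{1/q}}\Big(\sum_A\prod_{i=1}^rL_i^{-1/s}\Big)^\theta. \tag{7}
$$

One of the lengths $L_i$ is at least $(T-k)/r$. The set $A$ is determined by the index of that length and by the other $r-1$ lengths, whose sum is at most $T$. Put $a=1-1/s\in(0,1)$. Using $L^{a-1}\le\int_{L-1}^Lt^{a-1}dt$ and Dirichlet's integral, we get
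$$
\sum_A\prod_{i=1}^rL_i^{-1/s}\le r\Big(\frac r{T-k}\Big)^{1/s}\frac{\Gamma(a)^{r-1}T^{(r-1)a}}{\Gamma((r-1)a+1)} .
$$
Now $a\theta=\theta-H$ and $1/q+a\theta=1-H$. By (5) and Stirling's formula, the right side of (7) is at most
$$
C^r\alpha_k\,((r-1)!)^{H-1}.
$$
Multiply by the factor $C^{r+1}(r!)^\nu$ from Lemma 4.1 and sum over $r$. The series converges because $\nu<1-H$. ∎

## 5. Representation Analysis

The outer inclusion follows from Theorem 4.2. For the inner inclusion we use one additional neuron. It accumulates the target during the first $T$ layers, and the remaining layers protect its sign from the noise.

### 5.1. Two Auxiliary Constructions

In this subsection $s>1$ and $T=2^J\le N$. The first construction uses a drift that pushes away from zero. Drifts of this kind give the nonuniqueness examples of Galeati and Gerencsér (2025).

**Lemma 5.1 (Preserving a sign).** *There are $\beta_T,\dots,\beta_{N-1}\ge0$ with $\|\beta\|_q\le T^{H-\theta}/4$ and the following property. Let the noise be scalar, put $V_k=\sum_{n<k}\xi_n$, and let*
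$$
y_T=T^H\alpha+V_T,\qquad y_{k+1}=y_k+\beta_k\operatorname{sgn}y_k+\xi_k\quad(T\le k<N).
$$
*Then $\psi(\alpha)=\mathbb E\operatorname{sgn}y_N$ is smooth and odd, $\psi'(0)\ge c$, and $\|\psi''\|_\infty\le C$.*

*Proof.* Let $\gamma=(H+\theta)/2$ and
$$
\beta_k=\kappa T^{H-\gamma}\big((k+1)^\gamma-k^\gamma\big).
$$
Since $\gamma<\theta$, we have $\|\beta\|_q\le C\kappa T^{H-\theta}$. Fix $\kappa>0$ with $C\kappa\le1/4$.

Given $\xi_{\ge T}$, the value $y_N$ is strictly increasing in $y_T$. If $|y_T|$ exceeds
$$
Z=\max_{T\le k\le N}\Big(|V_k-V_T|-\sum_{T\le n<k}\beta_n\Big),
$$
then by induction $y_k$ never changes sign. Hence there is a measurable threshold $\Theta=\Theta(\xi_{\ge T})$ with $|\Theta|\le Z$ such that $\operatorname{sgn}y_N=\operatorname{sgn}(y_T-\Theta)$ whenever $y_T\ne\Theta$. By self-similarity, $Z/T^H$ is stochastically dominated by
$$
\sup_{t\ge1}\big(|B^H_t-B^H_1|-\kappa(t^\gamma-1)\big),
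$$
which is almost surely finite because $\gamma>H$.

Given $\xi_{\ge T}$, the variable $V_T$ is Gaussian with a mean $\mu$ and a deterministic variance $v^2$. We have $\mathbb E\mu^2+v^2=T^{2H}$. To bound $v$ from below, take $u=\mathbf 1_{[0,T)}/T$. Since $\mathbb E[\langle u,\xi\rangle_*\xi_n]=u_n$, Lemma 2.1 gives
$$
1=\mathbb E\big[\langle u,\xi\rangle_*(V_T-\mu)\big]\le|u|_*\,v\le CT^{-H}v .
$$
Thus $v\asymp T^H$. With $\Phi$ the standard normal distribution function,
$$
\psi(\alpha)=2\,\mathbb E\,\Phi\Big(\frac{T^H\alpha+\mu-\Theta}{v}\Big)-1. \tag{8}
$$
This proves smoothness and the bound on $\psi''$. The variables $(\mu-\Theta)/v$ are tight uniformly in $T$ and $N$, so $\psi'(0)\ge c$. Oddness follows from the symmetry of the noise. ∎

Let $\mathcal A$ be the Banach space of sequences $a=(a_0,\dots,a_{T-1})$ of bounded Borel functions on $\mathbb R^d$, with the norm
$$
\|a\|_{\mathcal A}=T^\theta\big\|(\|a_k\|_\infty)_k\big\|_q .
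$$
Hölder's inequality gives $\sum_k\|a_k\|_\infty\le\|a\|_{\mathcal A}$. Let $W_k$ denote the first $d$ coordinates of $B^H_k$, and set
$$
\mathcal La(x)=\mathbb E\sum_{k<T}a_k(x+W_k).
$$

**Lemma 5.2 (Linear representation).** *There is a linear map $\mathcal I$ from bounded Borel functions to $\mathcal A$ such that $\mathcal L\mathcal Ig=g$ and $\|\mathcal Ig\|_{\mathcal A}\le C_d\|g\|_T$.*

*Proof.* If $T=1$, take $a_0=g$. Otherwise we use the classical approximation by band-limited functions (Nikol'skii, 1975). Choose a real Schwartz function $\chi$ with integral one and spectrum in the unit ball, and put
$$
Q_tg=g-(-1)^m\int\chi(y)\,\Delta^m_{ty}g\,dy .
$$
The term $g$ cancels, so $Q_tg$ is a combination of convolutions with spectrum in $\{|\lambda|\le1/t\}$. By (1), $\|g-Q_tg\|_\infty\le C_d\,\omega(g,t)$.

Let $P_i=Q_{2^{iH}}g$ for $0\le i<J$, and let $P_J=0$. Put $a_0=g-P_0$ and $G_i=P_i-P_{i+1}$. Then $g=a_0+\sum_{i<J}G_i$ and
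$$
T^\theta\|a_0\|_\infty+\big\|\big((T/2^i)^\theta\|G_i\|_\infty\big)_i\big\|_q\le C_d\|g\|_T. \tag{9}
$$

Choose a real, even, smooth function $\zeta$ with compact support and equal to one on $\{|\lambda|\le2\}$. For $2^i\le k<2^{i+1}$, let $a_k$ be the image of $2^{-i}G_i$ under the Fourier multiplier
$$
\zeta(k^H\lambda)\exp\big(k^{2H}|\lambda|^2/2\big).
$$
The $L^1$ norm of its kernel does not depend on $k$. Hence $\|a_k\|_\infty\le C_d2^{-i}\|G_i\|_\infty$.

The variable $W_k$ has covariance $k^{2H}I$, and $\zeta(k^H\cdot)=1$ near the spectrum of $G_i$. Therefore $\mathbb Ea_k(x+W_k)=2^{-i}G_i(x)$, and $\mathcal La=g$. The $i$th block contributes at most $C_d2^{-i\theta}\|G_i\|_\infty$ to the sequence norm, so (9) gives the bound. ∎

### 5.2. Main Theorem

**Theorem 5.3 (The function class).** *Let $s=(1-1/q)/H>1$ and $R\ge\sigma$. For every depth $N\ge1$,*
$$
\{g\text{ Borel}:\|g\|_{\varepsilon,\ell}\le c_d\}\ \subset\ \mathcal G\ \subset\ \{g\text{ Borel}:\|g\|_{\varepsilon,\ell}\le C\}.
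$$
*The constant $C$ depends only on $(H,q)$, and $c_d$ only on $(H,q,d)$. Each function in the inner ball is represented at every point of $\mathbb R^d$ by a network of width $d+1$ with $S_n=I$, whose readout is the sign of the last coordinate.*

*Proof.* If $\tau\le1$, the norm is equivalent to the supremum norm and the outer inclusion is trivial. For $\tau<1$, the inner inclusion follows from the case $\tau=1$, which has a smaller budget. So assume that $\tau\ge1$ and use the units of (4).

Theorem 4.2, Lemma 2.2 and (5) give $\|g\|_T\le C$ for every $g\in\mathcal G$. This is the outer inclusion.

For the inner inclusion, take $a\in\mathcal A$ with $\|a\|_{\mathcal A}\le1/4$. Give no drift to the first $d$ coordinates, so that they equal $Y_k=x+W_k$. Give the last coordinate the drift $T^Ha_k(Y_k)$ for $k<T$, and the drift of Lemma 5.1 for $k\ge T$. The total budget is at most $T^{H-\theta}/2\le\Lambda$.

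The last noise coordinate is independent of $Y$. The mean output is therefore
$$
\mathbb E\,\psi\Big(\sum_{k<T}a_k(Y_k)\Big)=\psi'(0)\,\mathcal La+\mathcal N(a),
$$
which defines the remainder $\mathcal N$. We have $\mathcal N(0)=0$, and we claim that
$$
\|\mathcal N(a)-\mathcal N(a')\|_T\le C\rho\,\|a-a'\|_{\mathcal A}\qquad\text{if }\|a\|_{\mathcal A},\|a'\|_{\mathcal A}\le\rho. \tag{10}
$$

Let $e=a-a'\ne0$, $a^t=a'+te$ and $\varphi=\psi'-\psi'(0)$. For $0\le t\le1$ put
$$
Z_k=\varphi\Big(\sum_{k\le n<T}a^t_n(Y_n)\Big)\sum_{k\le n<T}e_n(Y_n).
$$
Then $Z_T=0$ and $\mathcal N(a)-\mathcal N(a')=\int_0^1\mathbb EZ_0\,dt$. The function $\varphi$ is $C$-Lipschitz and vanishes at zero, so
$$
|Z_k-Z_{k+1}|\le C\rho\|e\|_{\mathcal A}\,T^{-H}\tilde\beta_k,\qquad \tilde\beta_k:=\frac{T^H}2\Big(\frac{\|a^t_k\|_\infty}{\rho}+\frac{\|e_k\|_\infty}{\|e\|_{\mathcal A}}\Big).
$$
Here $\|\tilde\beta\|_q\le T^{H-\theta}$.

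The difference $Z_k-Z_{k+1}$ is a function of $(Y_k,\xi_{\ge k})$. For $k\ge1$, Lemma 4.1 with horizon $k$ and $A=\emptyset$ gives
$$
[\mathbb E(Z_k-Z_{k+1})]_m\le C\rho\|e\|_{\mathcal A}\,T^{-H}\tilde\beta_k\,k^{-mH}.
$$
Since $T^{-H}\le(T-k)^{-H}$, Lemma 2.2 yields $\|\mathbb EZ_0\|_T\le C\rho\|e\|_{\mathcal A}$. Integrating over $t$ proves (10).

We finish with the standard argument for local surjectivity (Graves, 1950). Consider the map
$$
a\longmapsto\psi'(0)^{-1}\,\mathcal I\big(g-\mathcal N(a)\big).
$$
By (10) and Lemmas 5.1 and 5.2, it has Lipschitz constant at most $1/2$ on a closed ball of some radius $\rho=\rho(H,q,d)\le1/4$. It maps this ball into itself if $\|g\|_T\le c_d$. Applying $\mathcal L$ to its fixed point gives $\psi'(0)\mathcal La+\mathcal N(a)=g$. ∎

**Corollary 5.4 (Robustness).** *Let $s>1$ and $R\ge\sigma$. For every network satisfying Assumptions 3.1 and 3.2, the laws of $X_N$ at the inputs $x$ and $x'$ are at total variation distance at most*
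$$
C\big(|x-x'|/\ell+\delta\big).
$$

*Proof.* If $\tau<1$, then $\delta=1$ and there is nothing to prove. Otherwise use Theorem 4.2. By (5), $\|g_0\|_\infty\le C\Lambda T^{-H}\le C\delta$. Hölder's inequality gives
$$
[g-g_0]_1\le CT^{-H}+C\Lambda\Big(\sum_{0<k<T}\big(k(T-k)\big)^{-1/s}\Big)^\theta\le CT^{-H}.
$$
Return to the original units and take the supremum over readouts. ∎

### 5.3. Learning Rates

Let $x_1,\dots,x_M$ be independent inputs with a common law $\mu$ on $[0,1]^d$. Write $M_\ell=M\ell^d$. Expectations of suprema are outer expectations.

**Corollary 5.5 (Sharp rates).** *Let $s>1$, $R\ge\sigma$, $\ell\le1$ and $M_\ell\ge1$. The following hold with constants depending only on $(H,q,d)$.*

*(a) If $2s\ne d$, then*
$$
\sup_\mu\ \mathbb E\sup_{g\in\mathcal G}\Big|\frac1M\sum_{i=1}^Mg(x_i)-\int g\,d\mu\Big|\ \asymp\ M_\ell^{-\min(1/2,\ s/d)}+\delta .
$$

*(b) If $\mu$ is uniform and the values $g(x_i)$ are observed with independent standard Gaussian errors, then*
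$$
\inf_{\hat g}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat g-g\|_{L^2(\mu)}^2\ \asymp\ M_\ell^{-2s/(2s+d)}+\delta^2 .
$$
*This rate is attained by an estimator with values in $\mathcal G$.*

*Proof.* We start with the upper bounds, which are trivial if $\tau<1$. Otherwise, by Theorem 4.2 and Lemma 2.2, each $g\in\mathcal G$ is within $C\delta$ of a function $\tilde g$ such that $\tilde g(\ell\,\cdot)$ lies in a fixed ball of $B^s_{\infty,\infty}(\mathbb R^d)$.

On a unit cube, this ball has uniform metric entropy at most $C_d\eta^{-d/s}$ at radius $\eta$ (Edmunds & Triebel, 1996). Covering $[0,1/\ell]^d$ by unit cubes, we find that the functions $\tilde g$ have entropy at most $C_d\ell^{-d}\eta^{-d/s}$ on $[0,1]^d$. Dudley's entropy bound (see Giné & Nickl, 2016) bounds the left side of (a) by
$$
C\delta+C_d\inf_{0\le\eta_0\le1}\Big(\eta_0+M_\ell^{-1/2}\int_{\eta_0}^{C}\eta^{-d/(2s)}\,d\eta\Big).
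$$
Take $\eta_0=0$ if $2s>d$, and $\eta_0=M_\ell^{-s/d}$ if $2s<d$.

For (b), the class $\mathcal G$ contains a finite $C(\eta+\delta)$-net $\mathcal F$ with $\log|\mathcal F|\le C_d\ell^{-d}\eta^{-d/s}$. Least squares over a finite class of functions bounded by one has risk at most
$$
C\Big(\min_{g'\in\mathcal F}\|g'-g\|^2_{L^2(\mu)}+\frac{1+\log|\mathcal F|}M\Big)
$$
(Schmidt-Hieber, 2020, Lemma 4). Take $\eta=M_\ell^{-s/(2s+d)}$.

For the lower bounds, let $k\ge2/\ell$ be an integer. Divide $[0,1]^d$ into $k^d$ equal cubes with centres $z_j$. Choose a smooth function $\varphi$ supported in $(-1/2,1/2)^d$ with $\varphi(0)=1$, and consider
$$
g_e=\eta\sum_je_j\,\varphi\big(k(\cdot-z_j)\big),\qquad e_j=\pm1 .
$$
Since $\omega(g_e,t)\le C_d\eta\min\{1,(kt)^m\}$, we have
$$
\|g_e\|_{\varepsilon,\ell}\le C_d\eta\min\{(k\ell)^s,1/\delta\}.
$$
By Theorem 5.3, all the $g_e$ belong to $\mathcal G$ when $\eta\le\eta_k:=c_d((k\ell)^{-s}+\delta)$.

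For (a), let $\mu$ be uniform on the centres, with empirical frequencies $\hat\mu_j$. The left side is at least
$$
\eta_k\,\mathbb E\sum_j|\hat\mu_j-k^{-d}|\ge c\,\eta_k\min\{1,(k^d/M)^{1/2}\}.
$$
The last inequality follows from the second and fourth binomial moments if $k^d\le M$, and from counting empty cells otherwise. Take $k=\lceil2/\ell\rceil$ and $k=\lceil2M^{1/d}\rceil$.

For (b), sign vectors that differ in one place give observation laws with Kullback–Leibler divergence at most $C_dM\eta^2k^{-d}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by $c_d\min\{\eta_k^2,k^d/M\}$. Take $k=\lceil2M_\ell^{1/(2s+d)}/\ell\rceil$, and separately let $k\to\infty$. ∎

**Remark 5.6 (Role of the Hurst exponent).** For uniformly bounded layers, the sample term in (b) is $M_\ell^{-2/(2+Hd)}$. The sample term in (a) is $M_\ell^{-1/2}$ whenever $H<2/d$, whereas the Brownian network gives $M_\ell^{-2/d}$ in dimensions $d>4$. The price is a smoother, and hence smaller, class. The exponent $H$ sets the order of smoothness, while $R$ and $\sigma$ set the length scale.

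The upper bound in (a) also applies to the expected terminal loss used in training, if the loss is bounded and there are finitely many labels. Each label gives a multiple of a function in $\mathcal G$, and multiplying by the indicator of that label does not increase the entropy. The bound holds for every training algorithm that respects Assumptions 3.1 and 3.2.

**Remark 5.7 (Finite layers).** If the layers and the readout must be finite ReLU networks, the outer inclusion is unaffected. The inner inclusion then holds up to an arbitrarily small error in $L^2(\mu)$. Indeed, approximate the scalar drifts and the readout of our construction by ReLU networks with the same bounds. Do this $\mu$-almost everywhere in the first layer and Lebesgue almost everywhere elsewhere. For $\mu$-almost every input, the density of $(X_1,\dots,X_N)$ converges almost everywhere. Scheffé's lemma and dominated convergence give the claim.

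## 6. Failure of Regularisation

We give two settings in which the network represents arbitrary functions with an amplitude independent of the depth. In both, the uniform deviation of Corollary 5.5(a) is bounded below independently of the depth and the sample size. We continue to measure states in units of $\sigma h^H$.

### 6.1. Supercritical Budgets

**Theorem 6.1 (No regularity for $s<1$).** *Let $s<1$. There is $p=p(H,q,R/\sigma)>0$ such that, at every depth, $\mathcal G$ contains every Borel function $g$ with $\|g\|_\infty\le p$. Moreover, $p\to1$ as $R/\sigma\to\infty$.*

*Proof.* Let $\gamma=(\theta+H)/2$, so that $\theta<\gamma<H$. Put
$$
\beta_k=\kappa N^{H-\gamma}\big((k+1)^\gamma-k^\gamma\big),\qquad 0\le k<N .
$$
Since $\gamma>\theta$, we have $\|\beta\|_q\le C\kappa N^{H-\theta}$. This is at most $\Lambda$ for $\kappa=cR/\sigma$.

Use one additional coordinate, with $y_1=\alpha+\xi_0$ and $y_{k+1}=y_k+\beta_k\operatorname{sgn}y_k+\xi_k$ for $k\ge1$. The argument leading to (8), with $T=1$, shows that $\psi(\alpha)=\mathbb E\operatorname{sgn}y_N$ is continuous, odd and strictly increasing.

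Let $V_k$ be the partial sums of this noise coordinate. Consider the event that $|V_k|<\kappa N^H(k/N)^\gamma$ for all $1\le k\le N$. On this event, the choices $\alpha=\pm\beta_0$ give $\operatorname{sgn}y_N=\pm1$. Off the event, the two outputs remain ordered. Hence
$$
\psi(\beta_0)\ge p:=\mathbb P\Big(\sup_{0<t\le1}t^{-\gamma}|B^H_t|<\kappa\Big).
$$
The process $t^{-\gamma}B^H_t$ is a centred Gaussian element of $C[0,1]$. Thus $p>0$, and $p\to1$ as $\kappa\to\infty$. Finally, let the first layer have the drift $\psi^{-1}(g(x))$, which is bounded by $\beta_0$. ∎

For the quadratic budget $q=2$, Theorem 5.3 applies when $H<1/2$ and Theorem 6.1 applies when $H>1/2$. The transition is exactly at the Brownian value.

### 6.2. State Dependent Diffusion

The exponent in Theorem 5.3 comes from the growth $t^H$ of the noise, and we do not claim that it requires memory. Knochenhauer (2026) makes a similar distinction between memory and noise schedule for diffusion models. The next result uses the correlation itself. Its mechanism is that of a ratchet, which converts correlated noise into directed motion (Reimann, 2002).

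**Theorem 6.2 (No regularity for state dependent diffusion).** *Let $H\ne1/2$ and $\eta>0$. There is $p=p(H,\eta)>0$ with the following property. For every $N\ge2$, every $\sigma>0$ and every Borel $g:\mathbb R^d\to[-p,p]$, there is a network of width $d+3$,*
$$
X_0=(x,0),\qquad X_{n+1}=X_n+\sigma h^HS_n(X_n)\,\xi_n,
$$
*with Borel coefficients satisfying $\|S_n(\cdot)-I\|\le\eta$ everywhere, and a readout $|f|\le1$, such that $\mathbb Ef(X_N)=g(x)$ for every $x$.*

*Proof.* Assume that $\eta\le1/2$. The correlation of successive increments is $\rho_1=2^{2H-1}-1\ne0$. Call the additional coordinates $(v,z,y)$, with independent noises $\xi^v,\xi^z,\xi^y$. We will choose phases $\phi_1,\phi_2,\dots$ and a function $a(x)\in[0,\eta]$.

At each layer, every coordinate receives its own noise increment, except for the following updates, where $j\ge1$:
$$
\begin{aligned}
v_1&=(1+a(x))\,\xi^v_0,\\
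y_2&=y_1+\xi^y_1+\eta\,\mathbf 1_{\{v_1>1\}}\,\xi^v_1,\\
z_{2j+1}&=z_{2j}+\big(1+\eta\cos(z_{2j}/2+\phi_j)\big)\,\xi^z_{2j},\\
y_{2j+2}&=y_{2j+1}+\xi^y_{2j+1}+\operatorname{sgn}(y_{2j+1})\,\Gamma_j .
\end{aligned}
$$
Here
$$
\Gamma_j=\eta\operatorname{sgn}(\rho_1)\sin(z_{2j+1}/2+\phi_j)\,\xi^z_{2j+1}.
$$
Each diffusion matrix differs from the identity in at most one entry, by at most $\eta$.

*Choice of the phases.* Define the recursion for all $j$. First take the $\phi_j$ independent and uniform on $[0,2\pi)$, independently of the noise. Given the noise and the earlier phases, $z_{2j}$ is known. Hence the angles $U_j=z_{2j}/2+\phi_j$ modulo $2\pi$ are independent, uniform and independent of the noise. With $A_j=(1+\eta\cos U_j)/2$,
$$
\Gamma_j=\eta\operatorname{sgn}(\rho_1)\sin(U_j+A_j\xi^z_{2j})\,\xi^z_{2j+1}.
$$
This sequence is stationary and ergodic, because the noise is mixing. Gaussian integration by parts gives
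$$
\mathbb E\Gamma_j=\eta|\rho_1|\ \mathbb E\big[\cos(U_j)\,A_je^{-A_j^2/2}\big].
$$
The mean is positive, since $\cos U_j$ is centred and $te^{-t^2/2}$ is strictly increasing on $[1/4,3/4]$.

Put $V_k=\sum_{n<k}\xi^y_n$. The ergodic theorem and $V_k=o(k)$ imply that
$$
Z=\sup_{k\ge2}\Big(|V_k|-\sum_{j\ge1:\ 2j+2\le k}\Gamma_j\Big)<\infty\quad\text{almost surely}.
$$
By Fubini's theorem, we can fix deterministic phases for which this remains true. Choose $\alpha_0>0$ with $\mathbb P(Z<\alpha_0)\ge3/4$. These choices depend only on $(H,\eta)$.

*Response of the network.* Let $\psi_N(\alpha)=\mathbb E\operatorname{sgn}y_N$ when the recursion starts from $y_2=\alpha+V_2$. This function is odd, by the symmetry of $\xi^y$. If $\alpha>Z$, then $y_k>0$ for all $k\ge2$. Therefore $\psi_N$ belongs to the weak-$*$ compact set
$$
\mathcal K=\big\{\psi\in L^\infty(\mathbb R):\ |\psi|\le1,\ \ \psi(\alpha)\operatorname{sgn}\alpha\ge1/2\ \text{ for a.e. }|\alpha|\ge\alpha_0\big\}.
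$$
Since $\psi_N(0)=0$, the full network satisfies $\mathbb E\operatorname{sgn}y_N=O_{\psi_N}(a(x))$, where
$$
O_\psi(a)=\int_{1/(1+a)}^\infty\tilde\psi(t)\,\Phi'(t)\,dt,\qquad \tilde\psi(t)=\int_{\mathbb R}\psi\Big(\eta\rho_1t+\eta\sqrt{1-\rho_1^2}\;u\Big)\Phi'(u)\,du .
$$

*Range of the output.* For $\psi\in\mathcal K$, the function $\tilde\psi$ is real analytic. Since $\rho_1\ne0$, it satisfies $|\tilde\psi(t)|\ge1/4$ for large $t$. So it vanishes on no interval, and $O_\psi$ is not constant on $[0,\eta]$.

For each $a$, the map $\psi\mapsto O_\psi(a)$ is weak-$*$ continuous. The oscillation of $O_\psi$ on $[0,\eta]$ is therefore lower semicontinuous on $\mathcal K$. It has a positive minimum, which we call $4p$.

The range of the continuous function $O_{\psi_N}$ thus contains an interval $[o-2p,o+2p]$ with $|o|\le1$. Let $a(x)$ be the least solution in $[0,\eta]$ of $O_{\psi_N}(a)=o+2g(x)$, which is Borel in $x$. The readout $f=(\operatorname{sgn}y-o)/2$ has mean $g(x)$. ∎

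For comparison, consider a Brownian diffusion in continuous time with bounded measurable, uniformly elliptic coefficients. There the estimate of Krylov and Safonov (1981) gives a Hölder modulus for the mean output. Theorem 6.2 shows that no such estimate holds for networks with $H\ne1/2$, even up to an error that vanishes with the depth.

## 7. Conclusions

For residual networks with nondegenerate additive fractional noise, a bounded readout and a drift budget at least the noise amplitude, we identified the function class up to constants when $s=(1-1/q)/H>1$. It is a Besov ball of smoothness $s$, cut off at the size of one noise step. Robustness and sharp learning rates follow without bounds on the width or the inner weights. All regularity is lost when $s<1$, and also when $H\ne1/2$ and the diffusion may depend measurably on the state.

We have not treated the critical case $s=1$, degenerate drivers, or state dependent diffusions with bounded derivatives. Our results concern representation and generalisation. They do not show that gradient training finds a given network.
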